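# A SHORT PROOF OF ANTIPIN'S CONVERGENCE THEOREMS FOR THE PREDICTIVE PROXIMAL METHOD, WITH THEIR HYPOTHESES MADE EXPLICIT

Claude

*Autonomous unpublished manuscript*

Finite convergence of the predictive proximal method to a sharp equilibrium is obtained from two substitutions in one inequality, which also covers strongly convex and degenerate equilibria. The assumptions are those used in Antipin's proofs: convexity, a Lipschitz condition, a bound on the step, and a sign condition at the predicted points. Examples show that the last of these cannot be omitted.

## 1. STATEMENT OF THE PROBLEM

Let $\Omega$ be a closed convex subset of a finite-dimensional Euclidean space, and let $\Phi(w,v)$ be a real function on $\Omega\times\Omega$ which is convex in $w$. A point

$$v^*\in\operatorname{Argmin}\{\Phi(w,v^*):w\in\Omega\}\tag{1.1}$$

is sought. As in Antipin's paper [1], the solution set $\Omega^*$ is taken to be non-empty and closed, and

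$$\big|[\Phi(w,x)-\Phi(z,x)]-[\Phi(w,y)-\Phi(z,y)]\big|\le L\,|w-z|\,|x-y|\qquad\forall\,w,z,x,y\in\Omega.\tag{1.2}$$

Fix a step $\alpha>0$ and put $\lambda=\alpha L$. For $v,x\in\Omega$ let

$$P(v,x)=\operatorname{argmin}\{\tfrac12|w-v|^2+\alpha\Phi(w,x):w\in\Omega\}.$$

These minima are assumed to be attained, as they are when $\Phi$ is lower semicontinuous in $w$. All the foregoing will be called the *standing assumptions*. The method computes a prediction $u^n$ and then a new approximation:

$$u^n=P(v^n,v^n),\qquad v^{n+1}=P(v^n,u^n),\qquad v^0\in\Omega.\tag{1.3}$$

Write $\hat w$ for a point of $\Omega^*$ nearest to $w$, and put

$$G(w,p)=\Phi(w,w)-\Phi(p,w).$$

Sharp, strongly convex and degenerate equilibria are described, respectively, by the inequalities

$$G(w,\hat w)\ge\gamma|w-\hat w|,\tag{1.4}$$

$$G(w,v^*)\ge\gamma|w-v^*|^2,\tag{1.5}$$

$$G(w,v^*)\ge0,\tag{1.6}$$

where $\gamma>0$ and $v^*\in\Omega^*$. The first is condition (4.1) of [1]. The other two follow from conditions (5.1) and (6.1) of [1], since $\Phi(w,v^*)\ge\Phi(v^*,v^*)$. We call (1.6) the *sign condition*.

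For $\lambda<1/\sqrt2$, the three theorems of [1] assert finite, geometric and monotone convergence in these three cases. Their proofs use more than their statements list:

- The inequalities are stated in a unit neighborhood of the solutions, but are applied at every prediction $u^n$.
- In the sharp case, the passage from (4.2) to (4.3) of [1] uses (1.6) at every $u^n$ and for every solution $v^*$.

Section 2 shows that the statements are false without such additions. We therefore write into the hypotheses what is needed at the predictions, assuming no more than the proofs in [1] use. We obtain all three conclusions for the larger range $\lambda<1$.

The main simplification concerns finite convergence. The argument in [1] passes through an auxiliary bound for $|v^{n+1}-u^n|$, three convergent series, the limit of a quotient of two small quantities, a completion of the square and a contradiction. Here these are replaced by one inequality for the prediction, (3.2), which contains a free point $w$. The choice $w=v^{n+1}$ shows that the squared distance to a solution falls by a fixed multiple of $|u^n-v^n|^2$. The choice $w=\hat u^n$ shows that $|u^n-v^n|$ cannot be small unless $u^n$ is a solution. No subgradients, normal cones or compactness are involved.

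The underlying ideas have precedents. The process (1.3) is a proximal form of Korpelevich's extragradient method [2]. Descent estimates like (3.3), and the deduction of Theorems 2 and 3 from them, are standard [1–5], and no new idea is claimed for those two theorems. Finite termination under sharpness is known for the implicit proximal method [6–9] and for extragradient methods for variational inequalities [10, 11]. The closest argument known to us is that of Al-Homidan, Ansari and Nguyen [12, Theorems 4.6 and 4.9]. For the proximal point and gradient projection methods for monotone variational inequalities, they bound the unsuccessful steps from below and count them. We use the same device. Inequality (3.2) makes it available for the two-step process with a non-smooth $\Phi$, and supplies the descent estimate as well. No result of these papers is needed in the proofs.

## 2. EQUILIBRIUM PROBLEMS

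The examples in this section explain the hypotheses. The proofs in Sections 3–6 do not depend on them. We identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$ and write $w=(w_1,w_2)$ and $s_+=\max\{s,0\}$.

1. *Problems which satisfy the sign condition*

If the solution is unique, (1.4) implies (1.6) at the same point $w$. The saddle problems and games of [1] have the form $\Phi(w,v)=f(w)+K(w_1,v_2)-K(v_1,w_2)$, where $w_1,w_2$ are now the players' variables. For them $G(w,v^*)=\Phi(w,v^*)-\Phi(v^*,v^*)\ge0$ throughout $\Omega$. Condition (1.6) also holds throughout $\Omega$ if $\Phi(w,v)=\langle F(v),w\rangle$ with $F$ monotone.

2. *Sharpness alone does not give convergence*

Take $\alpha=1$, $0<\delta\le1/10$, $\gamma=(\sqrt{1+\delta^4}-1)/2$ and $\Omega=\{(x,y)\in\mathbb R\times\mathbb C:|y|\le1/2\}$. For $v=(x,y)$ put

$$F(v)=\big(-2\delta|y|,\ i\delta^2y\cos(\pi x/\delta)\big),\qquad \Phi(w,v)=\langle F(v),w\rangle+\gamma|w_2|+\tfrac{\delta}{2}(w_1-x-\delta)_+^2.$$

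The last term serves only to make every $\Phi(\cdot,v)$ attain its minimum, as [1] requires. The map $F$ has Lipschitz constant at most $4\delta$, so (1.2) holds with $L=5\delta\le1/2$.

If $y\ne0$, the derivative of $\Phi(w,v)$ in $w_1$ at $w=v$ is non-zero. If $y=0$, then $\Phi(w,v)\ge0=\Phi(v,v)$. Hence $\Omega^*=\mathbb R\times\{0\}$ and $G(v,\hat v)=\gamma|y|$, so that (1.4) holds on the whole of $\Omega$.

If the last term of $\Phi$ is ignored, $P(v,z)$ is obtained from $v-F(z)$ by changing the modulus $m$ of its second coordinate to $\min\{1/2,(m-\gamma)_+\}$. That term is non-negative and vanishes at the minimizers found below, so it does not alter them.

Let $v^n=(n\delta,y)$ with $|y|=1/2$, and put $c=(-1)^n\delta^2$ and $\omega=(1-ic)/\sqrt{1+c^2}$. Since $|(1-ic)y|=1/2+\gamma$, we find

$$u^n=((n+1)\delta,\ \omega y),\qquad v^n-F(u^n)=((n+1)\delta,\ (1+ic\omega)y).$$

Here $\operatorname{Re}(ic\omega)>0$, so $|(1+ic\omega)y|\ge1/2+\gamma$. Thus $v^{n+1}=((n+1)\delta,y')$ with $|y'|=1/2$. Starting from $v^0=(0,1/2)$, all the points $v^n$ and $u^n$ remain at distance $1/2$ from $\Omega^*$.

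3. *The predictions can leave the unit neighborhood*

Take $\alpha=1$ and $\Omega=\{(x,y):0\le x\le1,\ |y|\le2\}$, and put

$$F(v)=\delta\big(|y|^2,\ -xy-(|y|-1)_+y\big)+\varepsilon\big(x,\ (1+i)y\big),\qquad\Phi(w,v)=\langle F(v),w\rangle+\varepsilon|w|.$$

Here $\delta>0$ is small and fixed, and $L=O(\delta+\varepsilon)$.

Let $\varepsilon>0$. The derivative of $\Phi((x,e^{i\theta}y),v)$ at $\theta=0$ is $\varepsilon|y|^2$, so a solution must have $y=0$. For such $v$, the only minimizer of $\Phi(\cdot,v)$ is $0$. Hence $\Omega^*=\{0\}$. For $|w|<1$ we have

$$G(w,0)=\varepsilon|w|^2+\varepsilon|w|,\qquad\Phi(w,0)-\Phi(0,0)=\varepsilon|w|.$$

Thus conditions (4.1), (5.1) and (6.1) of [1] all hold in the unit neighborhood, with $\gamma=\varepsilon$.

Now consider the process for $\varepsilon=0$, when $P(v,z)$ is the projection of $v-F(z)$ on to $\Omega$. From the unit vector $v^0=(t,\sqrt{1-t^2})$, an admissible start in [1], we obtain for small $t>0$

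$$u^0=(0,\ 1+\delta t+O(t^2)),\qquad v^1=(0,\ 1+\delta^2t+O(t^2)).$$

Fix $t$ and $\beta\in(1,2)$ so that both second coordinates exceed $\beta$. On the set $Q=\{v\in\Omega:|y|\ge\beta\}$, the second coordinate of $-F$ is a positive multiple of $y$. Therefore, from any point of the compact set $Q\cup\{v^0\}$, both steps of (1.3) give points with $|y|>\beta$.

These points are unique minimizers of continuous functions on a compact set, and so depend continuously on $(v,\varepsilon)$. The same property therefore holds for small $\varepsilon>0$. The process then enters $Q$ and stays there, away from the solution.

## 3. TWO INEQUALITIES FOR THE PROXIMAL METHOD

Let $z=P(v,x)$, $w\in\Omega$ and $0<t\le1$. Comparing $z$ with $z+t(w-z)$ and using convexity, we have

$$0\le t\langle v-z,z-w\rangle+\tfrac12t^2|w-z|^2+t\alpha[\Phi(w,x)-\Phi(z,x)].$$

Divide by $t$ and let $t\to0$:

$$\alpha[\Phi(z,x)-\Phi(w,x)]\le\langle v-z,z-w\rangle.\tag{3.1}$$

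Consider one iteration, and write $v,u,v^+$ for $v^n,u^n,v^{n+1}$ and $r=r_n=|u^n-v^n|$. Apply (3.1) to $u=P(v,v)$, and change the second argument of $\Phi$ from $v$ to $u$ by means of (1.2). This gives the basic inequality

$$\alpha G(u,w)\le\langle v-u,u-w\rangle+\lambda r|u-w|\qquad\forall\,w\in\Omega.\tag{3.2}$$

Put $w=v^+$ in (3.2), and add (3.1) written for $v^+=P(v,u)$ and any $w=p\in\Omega$. With $s=|u-v^+|$, the result is

$$\begin{aligned}2\alpha G(u,p)&\le2\langle v-u,u-v^+\rangle+2\langle v-v^+,v^+-p\rangle+2\lambda rs\\&=|v-p|^2-|v^+-p|^2-r^2-s^2+2\lambda rs.\end{aligned}$$

Since $2\lambda rs\le s^2+\lambda^2r^2$, we obtain the descent estimate

$$|v^{n+1}-p|^2+(1-\lambda^2)r_n^2+2\alpha G(u^n,p)\le|v^n-p|^2\qquad\forall\,p\in\Omega.\tag{3.3}$$

## 4. CONVERGENCE TO SHARP EQUILIBRIUM

We allow the neighborhood in which sharpness holds to have any radius $0<\rho\le\infty$. The case treated in [1] is $\rho=1$, $v^*=\hat v^0$.

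**Theorem 1.** *Let the standing assumptions hold with $\lambda<1$, and let (1.4) hold for all $w\in\Omega$ with $|w-\hat w|<\rho$. Suppose that some solution $v^*$ with $|v^0-v^*|\le\rho$ satisfies (1.6) at every prediction $w=u^n$. Then $u^n\in\Omega^*$ for all but finitely many $n$. If $\rho=\infty$, the number of exceptions is at most*

$$\frac{1+\lambda}{1-\lambda}\cdot\frac{|v^0-v^*|^2}{\alpha^2\gamma^2}.$$

**Proof.** By (3.3) and (1.6), the distances $|v^n-v^*|$ do not increase, and

$$(1-\lambda^2)\sum_n r_n^2\le|v^0-v^*|^2.\tag{4.1}$$

It is therefore enough to bound $r_n$ away from zero for the exceptional indices, those with $u^n\notin\Omega^*$.

If $0<|u^n-\hat u^n|<\rho$, put $w=\hat u^n$ in (3.2). By (1.4),

$$\alpha\gamma|u^n-\hat u^n|\le(1+\lambda)r_n|u^n-\hat u^n|,\qquad\text{so that}\qquad r_n\ge\frac{\alpha\gamma}{1+\lambda}.$$

For $\rho=\infty$, this and (4.1) give the stated bound.

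For finite $\rho$, let $m$ be the first exceptional index, if there is one. Then $r_m>0$, since otherwise (3.2) would say that $u^m$ solves (1.1). Hence $|v^{m+1}-v^*|<\rho$ by (3.3). For every $n>m$ with $|u^n-\hat u^n|\ge\rho$ we now have

$$r_n\ge|u^n-v^*|-|v^n-v^*|\ge\rho-|v^{m+1}-v^*|>0,$$

which is again a bound independent of $n$. □

*Remark.* The approximations $v^n$ also stop at a solution. Indeed, (3.3) with $p=u^n$ gives $|v^{n+1}-u^n|\le\lambda r_n$. Then (3.1) and (1.2) give $\alpha G(v^{n+1},w)\le3r_n|v^{n+1}-w|$. For large $n$ we have $u^n\in\Omega^*$ and $r_n<\min\{\rho,\alpha\gamma/3\}$, and the choice $w=\hat v^{n+1}$ forces $v^{n+1}\in\Omega^*$. The process does not move from a solution, since a solution minimizes both terms in the definition of $P$.

## 5. CONVERGENCE TO STRONGLY CONVEX EQUILIBRIUM

**Theorem 2.** *Let the standing assumptions hold with $\lambda<1$, and let a solution $v^*$ satisfy (1.5) at every prediction $w=u^n$. Then*

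$$|v^n-v^*|^2\le q^n|v^0-v^*|^2,\qquad q=1-\frac{ab}{a+b}<1,$$

*where $a=1-\lambda^2$ and $b=2\alpha\gamma$.*

**Proof.** The triangle inequality, the Cauchy–Schwarz inequality and (3.3) with (1.5) give, in turn,

$$\begin{aligned}|v^n-v^*|^2\le(r_n+|u^n-v^*|)^2&\le\Big(\frac1a+\frac1b\Big)\big(ar_n^2+b|u^n-v^*|^2\big)\\&\le\Big(\frac1a+\frac1b\Big)\big(|v^n-v^*|^2-|v^{n+1}-v^*|^2\big).\end{aligned}$$

Hence $|v^{n+1}-v^*|^2\le q|v^n-v^*|^2$. □

The ratio $q(\alpha)$ of [1] equals the same expression with $1-2\lambda^2$ in place of $a$. Since $ab/(a+b)$ increases with $a$, the estimate of [1] follows.

## 6. CONVERGENCE TO DEGENERATE EQUILIBRIUM

Two properties of $P$ are needed here. First, $P(v,v)=v$ if and only if $v\in\Omega^*$. One direction is (3.1), and the other is immediate from the definition of $P$.

Second, $P$ is continuous. Let $z=P(v,x)$ and $z'=P(v',x')$. Write (3.1) for each of these points with the other as $w$, add, and use (1.2). This gives $|z-z'|^2\le\langle v-v',z-z'\rangle+\lambda|x-x'|\,|z-z'|$, whence

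$$|P(v,x)-P(v',x')|\le|v-v'|+\lambda|x-x'|.\tag{6.1}$$

**Theorem 3.** *Let the standing assumptions hold with $\lambda<1$, and let every solution $v^*$ satisfy (1.6) at every prediction $w=u^n$. Then $v^n$ converges to a solution, and its distance from that solution does not increase.*

**Proof.** By (3.3), the distance from $v^n$ to each solution does not increase, and $r_n\to0$. In particular, a subsequence of $v^n$ converges to some $v'\in\Omega$, and the corresponding $u^n$ have the same limit. By (6.1), the equation $u^n=P(v^n,v^n)$ becomes $v'=P(v',v')$ in the limit, so $v'\in\Omega^*$. The sequence $|v^n-v'|$ is therefore non-increasing. As it has a subsequence tending to zero, it tends to zero. □

The conditions at the predictions hold for any start if the corresponding inequalities hold throughout $\Omega$. They also follow from local hypotheses if the start is close enough. Suppose that (1.6) holds for $|w-v^*|<1$, and that $|v^0-v^*|<1/(1+\lambda)$. By (6.1), $|u^n-v^*|\le(1+\lambda)|v^n-v^*|$. Induction with (3.3) then shows that $|v^n-v^*|\le|v^0-v^*|$ and $|u^n-v^*|<1$ for all $n$. Thus, for a start within distance $1/2$ of $\Omega^*$, all the inequalities (1.4)–(1.6) required in Theorems 1–3 need only be assumed in the unit neighborhood.

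Finally, let a sequence satisfy the implicit scheme $v^{n+1}=P(v^n,v^{n+1})$, also considered in [1], and put $u^n=v^{n+1}$. Then (3.1) gives (3.2) even without its last term, and (3.3) follows as before. Theorems 1–3 hold for this sequence with the same proofs, the limit in Theorem 3 being taken in the equation $u^n=P(v^n,u^n)$.
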